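# A SHORT PROOF OF THE REGRET BOUND FOR SEMIPARAMETRIC GENERALIZED LINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit semiparametric generalized linear bandits, in which an adversary adds a hidden shift to the score of every arm before a nonlinear link is applied. Anonymous (2026) proved that the algorithm `LE-SGLB` has regret $\widetilde{\mathcal O}(\kappa_{\rm init}^2Kd+\sqrt{dT\min\{d,\log K\}}+d\min\{d,\log K\})$ with $K$ arms, dimension $d$ and horizon $T$, where $\kappa_{\rm init}$ bounds the inverse slope of the link during initialization. We give a short, self-contained proof for the same algorithm, with the same constants and assumptions. We sum the shifted links over a phase and replace the sum by its chord. The rise of this chord bounds the regret of the phase, controls the bias of the estimator, and is the quantity that the stopping rule estimates. The proof needs no round-by-round slopes, no covering argument, and no passage from expected to realized regret.

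## 1 INTRODUCTION

In a semiparametric generalized linear bandit (SGLB), arm $a$ has a known feature $x_a\in\mathbb R^d$, and its mean reward at round $t$ is

$$\mu(\nu_t+x_a^\top\theta^\star).$$

The link $\mu$ is increasing, the parameter $\theta^\star$ is unknown, and the shift $\nu_t$ is adversarial and never revealed. Shifts leave the order of the arms intact, but they can move all arms to a region where $\mu$ is almost flat. Anonymous (2026), henceforth *the source paper*, introduced this model. Its main theorem shows that, after an initialization stage, the regret of `LE-SGLB` does not depend on how flat the link becomes.

The original proof uses twenty-two lemmas. It linearizes the link separately in each round and carries the resulting slopes and remainders through the estimator. A second comparison of slopes relates the accumulated signal to the regret, and the two entries of $\min\{d,\log K\}$ receive separate concentration arguments. This suggests a question:

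*Can one quantity account for the signal, the bias and the regret of a phase?*

It can. For the first $n$ rounds of a phase, define the *accumulated link* and its *rise* over the active scores:

$$F_n(u):=\sum_{s=1}^n\mu(\nu_s+u),\qquad G:=F_n(\text{best active score})-F_n(\text{worst active score}).$$

Our contributions are the following.

- **One chord per phase.** By monotonicity, these $n$ rounds cost at most $G$. Self-concordance is preserved under sums, and it implies that $F_n$ is within a small multiple of $G$ of its chord (Lemma 1). The algorithm therefore estimates $G$, and ends the phase when $G$ reaches the noise level.
- **No covering argument.** Initialization takes at least $K$ rounds, so $K\le T$ whenever a phase is played. It follows that the algorithm never selects the second of its two confidence radii, which is the one that needed a net.
- **An explicit bound from three elementary lemmas.** Besides the chord lemma, we use one scalar tail bound and one property of optimal designs. All three are proved here, and no result of the source paper is assumed.

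## 2 RELATED WORK

**Semiparametric bandits and experimental design.** Centering was used to remove an additive shift by Greenewald et al. (2017) and Krishnamurthy et al. (2018), and was combined with optimal design by Kim et al. (2025). For shifts inside the link, the source paper contains the only earlier proof that we know. The algorithm and the four-step outline below come from that paper. So do the tournament argument and the arithmetic of the stopping rule, which we condense. What we replace is the analysis of bias, regret and concentration. Our proof of the design lemma is the determinant argument of Kiefer & Wolfowitz (1960), applied directly to a covariance matrix.

**Misspecified and nonstationary bandits.** Lattimore et al. (2020) showed that an optimal design amplifies a uniform approximation error by $\mathcal O(\sqrt d)$. H. Liu et al. (2024) and C. Liu et al. (2025) showed that phased elimination tolerates errors that are an $\mathcal O(1/\sqrt d)$ fraction of the gaps. Our bias estimate uses this mechanism, with the chord as the linear approximation. The fact that a fixed randomized design estimates time-summed rewards is familiar from nonstationary best-arm identification (Xiong et al., 2024).

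**Self-concordant links.** The condition $|\mu''|\le R\mu'$ goes back to Bach (2010) and was used for logistic bandits by Faury et al. (2020). The idea of integrating it, so that a change in slope is bounded by a change in reward, appears in the regret analysis of Abeille et al. (2021). Lemma 1 applies that idea to the accumulated link.

## 3 PROBLEM SETTING

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\|x\|_V^2=x^\top Vx$, and $V^\dagger$ is the pseudoinverse of $V$. As in the source paper, $\widetilde{\mathcal O}$ hides the constants $M_\mu,L_\mu,R$ below and logarithmic factors in $T$, $K$ and $1/\delta$. We take $K\ge2$, since a single arm has no regret.

**Model.** The *score* of arm $a$ is $u_a:=x_a^\top\theta^\star$. In round $t$, the learner picks a distribution $\pi_t$ from its past observations. The environment then picks $\nu_t\in\mathbb R$, knowing the past and $\pi_t$. Let $\mathcal G_t$ be generated by the past observations, $\pi_t$ and $\nu_1,\dots,\nu_t$. Given $\mathcal G_t$, the learner draws $A_t\sim\pi_t$. It observes a reward $Y_t$ whose conditional density with respect to a fixed base measure is

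$$\exp\big(yz-\psi(z)\big),\qquad z=\nu_t+u_{A_t}.\tag{1}$$

The mean of this law is $\mu(z):=\psi'(z)$. Put $\mathcal Z_T:=\bigcup_{t\le T}(\nu_t+[-S,S])$. The assumptions are those of the source paper.

**Assumption 1 (Boundedness).** *All features have $\|x_a\|_2\le1$, the parameter has $\|\theta^\star\|_2\le S$, and $|\mu|\le M_\mu$ on $\mathcal Z_T$.*

**Assumption 2 (Smoothness).** *The family (1) is defined for all $z\in\mathbb R$, with $\mu\in C^2(\mathbb R)$, and $0<\mu'\le L_\mu$ on $\mathcal Z_T$.*

**Assumption 3 (Self-concordance).** *For some $R\ge1$, we have $|\mu''|\le R\mu'$ on $\mathbb R$.*

**Assumption 4 (Initialization curvature).** *If $t$ is an initialization round, then $\mu'\ge1/\kappa_{\rm init}$ on $\nu_t+[-S,S]$.*

**Optimal arm and regret.** Fix an arm $a^\star$ with the largest score $u^\star$. The regret and the width of a set of arms are

$$\mathbf{Regret}(T):=\sum_{t=1}^T\big[\mu(\nu_t+u^\star)-\mu(\nu_t+u_{A_t})\big],\qquad W(\mathcal A):=\max_{a,b\in\mathcal A}(u_a-u_b).$$

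## 4 THE LOCALIZED ELIMINATION ALGORITHM

This section restates `LE-SGLB` without modification (Algorithm 1 of the source paper, with its Equations C.1 and D.5–D.7). Fix $\delta\in(0,1)$ and abbreviate

$$v:=L_\mu+M_\mu^2,\qquad B:=R+M_\mu+\sqrt{L_\mu},\qquad r(n,y):=8\sqrt{vny}+8By,$$

$$\rho:=\frac1{64R\sqrt d},\qquad \ell_0:=\log\frac{12K}\delta,\qquad \ell:=\log\frac{12T^2}\delta .$$

The algorithm halts at round $T$, whichever step it has reached.

### 4.1 STEP 1. INITIAL LOCALIZATION

**Pairwise test.** A test of arms $i,j$ at tolerance $\varepsilon$ samples uniformly from $\{i,j\}$ for

$$N(\varepsilon):=\left\lceil\left(\frac{1024\,v\kappa_{\rm init}^2}{\varepsilon^2}+\frac{32B\kappa_{\rm init}}{\varepsilon}\right)\ell_0\right\rceil$$

rounds. It computes the average $\bar C$ of $h(A_s)Y_s$, where $h(i)=2$ and $h(j)=-2$. It selects $i$ if $\bar C>\varepsilon/(2\kappa_{\rm init})$ and $j$ if $\bar C<-\varepsilon/(2\kappa_{\rm init})$. Otherwise it is unresolved.

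**Tournament and filtering.** A knockout tournament with $\lceil\log_2K\rceil$ levels is played at tolerance $\varepsilon_0:=\rho/(8\lceil\log_2K\rceil)$. Selected and unpaired arms advance, and either arm advances from an unresolved test. The winner $\widehat a$ is then tested against each of the other $K-1$ arms at tolerance $\rho/8$. Discarding the arms over which $\widehat a$ is selected leaves the set $\mathcal A_1$.

In total there are $2(K-1)$ tests, which take at most $N_{\rm init}:=2KN(\varepsilon_0)$ rounds.

### 4.2 STEP 2. PHASED ELIMINATION

For phase $m\ge1$, set

$$\rho_m:=4^{-m}\rho,\qquad \eta_m:=2\sqrt d\,(e^{R\rho_m}-1),\qquad \ell_m:=\ell+2\log|\mathcal A_m|.$$

If $|\mathcal A_m|=1$ or $\rho_m\le1/(L_\mu T)$, the algorithm commits to an arm of $\mathcal A_m$ until the horizon. Otherwise it proceeds as follows.

**Design.** For a distribution $p$ on $\mathcal A_m$, let $z_a:=x_a-\sum_cp(c)x_c$ and $\Sigma:=\sum_ap(a)z_az_a^\top$. The centered G-optimal design $p_m$ minimizes $\max_{a\in\mathcal A_m}\|z_a\|_{\Sigma^\dagger}^2$ subject to $\operatorname{range}\Sigma=\operatorname{span}\{x_a-x_b:a,b\in\mathcal A_m\}$. Below, $z_a$ and $\Sigma$ refer to $p_m$.

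**Sampling.** Arms are drawn from $p_m$. After $n$ rounds of the phase, the algorithm computes, for $a,b\in\mathcal A_m$,

$$\widehat\Delta(a,b):=\sum_{s=1}^nh_{ab}(A_s)Y_s,\qquad\text{where }h_{ab}(c):=(x_a-x_b)^\top\Sigma^\dagger z_c,$$

together with

$$\widehat G:=\max_{a,b\in\mathcal A_m}\widehat\Delta(a,b),\qquad \beta:=\min\big\{r(n,d\ell_m),\ 2r(n,d\ell+d^2\log5)\big\},\qquad \widehat q:=\frac{\beta+\eta_m\widehat G}{1-\eta_m}.$$

**Elimination.** The phase stops at the first $n\ge1$ with $\widehat G\ge64\beta$, and sets

$$\mathcal A_{m+1}:=\Big\{a\in\mathcal A_m:\ \max_{b\in\mathcal A_m}\widehat\Delta(b,a)\le2\widehat q\Big\}.$$

## 5 MAIN RESULT

We state the regret bound (Subsection 5.1), collect three lemmas (Subsection 5.2), and then prove the bound (Subsection 5.3).

### 5.1 REGRET UPPER BOUND

**Theorem 1 (Regret of `LE-SGLB`).** *Let Assumptions 1–4 hold, and put $J:=\log_4(1+L_\mu T)$. With probability at least $1-\delta$,*

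$$\mathbf{Regret}(T)\le2M_\mu(N_{\rm init}+J)+67\,r(T,2dJ\ell)+1.\tag{2}$$

*In particular,*

$$\mathbf{Regret}(T)=\widetilde{\mathcal O}\Big(\kappa_{\rm init}^2Kd+\sqrt{dT\min\{d,\log K\}}+d\min\{d,\log K\}\Big).\tag{3}$$

**Discussion of Theorem 1.** Equation 3 is Theorem 1 of the source paper. To derive it from Equation 2, note that Assumptions 2 and 4 force $\kappa_{\rm init}L_\mu\ge1$, so $N_{\rm init}=\mathcal O(\kappa_{\rm init}^2Kd\,\ell_0\log^2K)$. Also $r(T,2dJ\ell)=\widetilde{\mathcal O}(\sqrt{dT}+d)$, while $\min\{d,\log K\}\ge\log2$. We hide no additional logarithm: both original radii already contain $\ell$, and the original proof also sums over $\mathcal O(J)$ phases.

**Remark 1 (Scope).** The source paper also proves a lower bound and studies alternative initializers. These are separate results, which we do not revisit. One of those initializers can finish when $K>T$, and for that variant the second radius does matter.

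### 5.2 THE ACCUMULATED LINK

Call each pairwise test and each phase a *block*. A block samples from a fixed distribution $p$, and the past determines whether it continues. Number its rounds $s=1,2,\dots$ and let $F_n(u):=\sum_{s\le n}\mu(\nu_s+u)$. Summing Assumptions 2 and 3 over $s$ gives, for every realization of the shifts,

$$F_n'>0\quad\text{and}\quad|F_n''|\le RF_n'\qquad\text{on }[-S,S].\tag{4}$$

**Lemma 1 (Chord approximation).** *Let $F$ be a $C^2$ function with $F'>0$ and $|F''|\le RF'$ on $I=[u^\star-W,u^\star]$, and let $G:=F(u^\star)-F(u^\star-W)$. There is $\alpha>0$ such that $G=\alpha W$ and*

$$|F(u)-F(u^\star)-\alpha(u-u^\star)|\le RWG\qquad\text{for all }u\in I.$$

*Proof of Lemma 1.* By the mean value theorem, $G=\alpha W$ with $\alpha=F'(\xi)$ for some $\xi\in I$. For every $u\in I$,

$$|F'(u)-\alpha|\le\int_I|F''|\le R\int_IF'=RG.$$

Integrate from $u$ to $u^\star$. □

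The other two lemmas are of a standard kind. Their proofs are in Appendices A and B.

**Lemma 2 (Design weights).** *For $a,b\in\mathcal A_m$, the weights $h=h_{ab}$ satisfy $|h|\le2d$ on $\mathcal A_m$. Moreover, for $c\sim p_m$,*

$$\mathbb E[h(c)]=0,\qquad\mathbb E[h(c)u_c]=u_a-u_b,\qquad\mathbb E[h(c)^2]\le4d.$$

**Lemma 3 (Concentration in a block).** *Condition on the history at the start of a block. Fix $n\ge1$, numbers $k,\zeta>0$, and weights $h$ on the support of $p$ with $|h|\le2k$ and $\sum_cp(c)h(c)^2\le4k$. With probability at least $1-2e^{-\zeta}$, either the block has fewer than $n$ rounds or*

$$\Big|\sum_{s=1}^nh(A_s)Y_s-\sum_cp(c)h(c)F_n(u_c)\Big|\le r(n,k\zeta).\tag{5}$$

### 5.3 PROOF OF THE REGRET UPPER BOUND

*Proof of Theorem 1.* Apply Lemma 3 to each pairwise test with $(n,k,\zeta)=(N(\varepsilon),1,\ell_0)$. By Lemma 2, we may also apply it in each phase $m$, for all $n\le T$ and all weights $h_{ab}$, with $(k,\zeta)=(d,\ell_m)$. The tests fail with total probability at most $2K\cdot2e^{-\ell_0}=\delta/3$. Each of the at most $T$ phases fails with conditional probability at most $T|\mathcal A_m|^2\cdot2e^{-\ell_m}=\delta/(6T)$. So all these instances of Equation 5 hold with probability at least $1-\delta/2$.

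On this event the argument is deterministic. We show by induction that every active set formed by the algorithm satisfies

$$a^\star\in\mathcal A_m,\qquad W(\mathcal A_m)\le\rho_m.\tag{6}$$

**1. Initial localization.** Consider a completed test of length $N=N(\varepsilon)$, and let $D:=(F_N(u_i)-F_N(u_j))/N$. By Equation 5 and the choice of $N$,

$$|\bar C-D|\le\frac{r(N,\ell_0)}N\le\frac{\varepsilon}{4\kappa_{\rm init}}+\frac{\varepsilon}{4\kappa_{\rm init}}.$$

By Assumption 4, $D$ has the sign of $u_i-u_j$, and $|D|\ge|u_i-u_j|/\kappa_{\rm init}$. Hence a selected arm is strictly better than its opponent, and an unresolved test has $|u_i-u_j|\le\varepsilon$.

The best remaining score thus drops by at most $\varepsilon_0$ per tournament level, so $u_{\widehat a}\ge u^\star-\rho/8$. Filtering keeps $a^\star$, and every arm it keeps has $u_a\ge u_{\widehat a}-\rho/8\ge u^\star-\rho_1$. This is Equation 6 for $m=1$.

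**2. Confidence bound.** Fix a phase $m$ satisfying Equation 6 and a count $n\ge1$ reached in it. The $2(K-1)\ge K$ tests have been completed, so $K\le T$ and $\ell_m\le2\ell$. Since $r(n,2y)\le2r(n,y)$, the minimum defining $\beta$ is attained by its first entry:

$$\beta=r(n,d\ell_m)\le r(n,2d\ell).\tag{7}$$

Also, $R\rho_m\le1/(256\sqrt d)$ and $t\le e^t-1\le2t$ on $[0,1]$, so $2\sqrt dR\rho_m\le\eta_m\le1/64$.

By Equation 4, Lemma 1 applies to $F_n$ with $W=W(\mathcal A_m)$. It gives $\alpha>0$ and $G=\alpha W$ such that, for $c\in\mathcal A_m$,

$$F_n(u_c)=F_n(u^\star)+\alpha(u_c-u^\star)+e_c,\qquad|e_c|\le R\rho_mG.$$

Substitute this into Equation 5 with $h=h_{ab}$. By Lemma 2, the affine part contributes exactly $\alpha(u_a-u_b)$. By Cauchy–Schwarz, the errors $e_c$ contribute at most $2\sqrt dR\rho_mG$ in absolute value. Therefore

$$|\widehat\Delta(a,b)-\alpha(u_a-u_b)|\le q:=\beta+\eta_mG\qquad\text{for all }a,b\in\mathcal A_m.\tag{8}$$

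Maximizing over $a,b$ gives $|\widehat G-G|\le q$. Thus $q\le\beta+\eta_m(\widehat G+q)$, which rearranges to $q\le\widehat q$. With $\eta_m\le1/64$, we obtain

$$|\widehat G-G|\le q\le\widehat q\le\frac{64\beta+\widehat G}{63}.\tag{9}$$

**3. Width contraction.** Suppose that the phase stops at $n$, so $\widehat G\ge64\beta$. Equation 9 gives $\widehat G\ge31\widehat q$, and hence $G\ge30\widehat q$. By Equation 8, $\widehat\Delta(b,a^\star)\le\widehat q$ for every active $b$, so $a^\star$ survives. Every survivor $a$ satisfies

$$\alpha(u^\star-u_a)\le\widehat\Delta(a^\star,a)+\widehat q\le3\widehat q\le G/10\le\alpha\rho_{m+1}.$$

Dividing by $\alpha$ proves Equation 6 for $m+1$.

**4. Regret aggregation.** Suppose instead that $\widehat G<64\beta$ at count $n$. Every active score is at least $u^\star-W$, so the first $n$ rounds of the phase cost at most

$$\sum_{s=1}^n\big[\mu(\nu_s+u^\star)-\mu(\nu_s+u^\star-W)\big]=G\le\widehat G+\widehat q\le67\beta,$$

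by Equation 9. This covers all but the last round of any phase, including one cut short by the horizon. A single round costs at most $2M_\mu$. By Equation 7, a phase of length $n_m$ therefore costs at most $67\,r(n_m,2d\ell)+2M_\mu$.

Phase $m$ is sampled only if $4^m<\rho L_\mu T$, so at most $J$ phases are sampled. Since $\sum_mn_m\le T$, Cauchy–Schwarz gives $\sum_mr(n_m,2d\ell)\le r(T,2dJ\ell)$.

Initialization costs at most $2M_\mu N_{\rm init}$, whether or not it is completed. Finally, by Equation 6, committing to an arm costs nothing if $|\mathcal A_m|=1$, and at most $TL_\mu\rho_m\le1$ otherwise. Adding these contributions gives Equation 2. □

## 6 CONCLUSION

Within a phase, the hidden shifts enter the analysis only through one increasing self-concordant function, the accumulated link. Its rise over the active scores is the cumulative regret of the worst active arm. `LE-SGLB` estimates this rise and ends the phase before it exceeds a constant multiple of the noise level. No lower bound on the slope enters that comparison, which explains why the leading regret term is free of curvature.

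# Appendix

## A PROOF OF THE DESIGN LEMMA

*Proof of Lemma 2.* Work in the span of the active differences, of dimension $d'\le d$. If $d'=0$, the claims are trivial. Otherwise, let $p$ maximize $\det\Sigma$ on this span. The maximum is positive, as the uniform distribution shows.

Mixing $p$ with weight $t\in[0,1)$ on an active arm $c$ changes the covariance to $(1-t)(\Sigma+tz_cz_c^\top)$. This multiplies the determinant by $(1-t)^{d'}(1+t\|z_c\|_{\Sigma^\dagger}^2)$. The derivative at $t=0$ cannot be positive, so $\|z_c\|_{\Sigma^\dagger}^2\le d'\le d$ for every active $c$. The design $p_m$ minimizes the largest of these quantities, so it obeys the same bound.

Now use $p_m$. Since $x_a-x_b=z_a-z_b$, we have

$$\mathbb E[h(c)^2]=\|x_a-x_b\|_{\Sigma^\dagger}^2\le4d,\qquad|h(c)|\le\|x_a-x_b\|_{\Sigma^\dagger}\|z_c\|_{\Sigma^\dagger}\le2d.$$

The two identities follow from $\mathbb E[z_c]=0$, $\mathbb E[z_cx_c^\top]=\Sigma$ and $x_a-x_b\in\operatorname{range}\Sigma$. □

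## B PROOF OF THE CONCENTRATION LEMMA

We use the usual Chernoff argument. The first estimate on $\psi$ also appears as Lemma F.4 of the source paper. We then work with the uncentered reward, which handles the reward noise and the random choice of arm together.

*Proof of Lemma 3.* Let $z\in\mathcal Z_T$ and $|\gamma|\le1/(2B)$. By Assumptions 2 and 3, the maximum $L'$ of $\mu'$ between $z$ and $z+\gamma$ satisfies $L'\le L_\mu+R|\gamma|L'$. So $L'\le2L_\mu$, and since $\psi''=\mu'$,

$$\psi(z+\gamma)-\psi(z)\le\phi:=\gamma\mu(z)+L_\mu\gamma^2.$$

Here $|\phi|\le|\gamma|(M_\mu+\sqrt{L_\mu})$, which gives $|\phi|\le1$ and $\phi^2\le2v\gamma^2$. A reward $Y$ with natural parameter $z$ therefore satisfies

$$\mathbb E[e^{\gamma Y}]=e^{\psi(z+\gamma)-\psi(z)}\le1+\phi+\phi^2\le1+\gamma\mu(z)+3v\gamma^2.$$

For $|\lambda|\le1/(4Bk)$, take $\gamma=\lambda h(c)$ and average over $c\sim p$. With $g_s:=\sum_cp(c)h(c)\mu(\nu_s+u_c)$, which is $\mathcal G_s$-measurable, we get

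$$\mathbb E\big[e^{\lambda h(A_s)Y_s}\mid\mathcal G_s\big]\le1+\lambda g_s+12vk\lambda^2\le\exp\big(\lambda g_s+12vk\lambda^2\big).$$

The left side of Equation 5 is $|X_n|$, where $X_n:=\sum_{s\le n}(h(A_s)Y_s-g_s)$. By the last display, $\exp(\lambda X_n-12vk\lambda^2n)$, frozen when the block ends, is a nonnegative supermartingale started at $1$. Choose $\lambda>0$ with $1/\lambda=4\sqrt{vkn/\zeta}+4Bk$, and apply Markov's inequality at $\lambda$ and at $-\lambda$. Outside an event of probability at most $2e^{-\zeta}$, a block that reaches round $n$ satisfies

$$|X_n|\le\zeta/\lambda+12vkn\lambda\le7\sqrt{vnk\zeta}+4Bk\zeta\le r(n,k\zeta).\qquad\square$$
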